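# Variable Fixing for the Anchored k-Core Problem Is NP-Hard Between Budgets $k^\varepsilon$ and $k-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum anchored $k$-core problem asks for at most $b$ anchors that retain as many other vertices as possible, where a retained vertex needs $k$ retained or anchored neighbors. For $b<k$, Kroger, Validi, and Hicks give a procedure that fixes to zero the variables of some vertices that cannot be retained. We show how little any efficient improvement of this procedure can guarantee. For every $\varepsilon\in(0,1)$, with $k$ part of the input and $b\le k^\varepsilon$, it is NP-hard to distinguish two kinds of graphs of maximum degree $k+1$. In the first, each vertex of degree at least $k$ can be retained with $b$ anchors. In the second, no vertex can be retained with $k-1$ anchors. The budget $k-1$ cannot be raised, and maximum degree $k$ is tractable. For all fixed $k\ge3$ and $d\ge2$, it is also NP-hard to distinguish $n$-vertex graphs in which $b$ anchors retain at least $n-n^\varepsilon$ vertices from those in which $b^d$ anchors retain at most $n^\varepsilon$. Both results rest on a polynomial NP-hardness gap for the minimum satisfying assignment of a monotone circuit, which we prove by a deterministic reduction without the PCP theorem.

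**Keywords:** anchored $k$-core • variable fixing • hardness of approximation • monotone circuits

## 1. Introduction

Consider an online community whose members stay only while at least 20 of their friends stay. Its operator can pay five members, the anchors, to stay unconditionally. Before choosing them, the operator would like to identify the members who will leave whichever five are paid, because their retention variables can be removed from the optimization model.

Kroger et al. (2024) study an integer programming (IP) model for this problem. Their Proposition 11 repeatedly discards a vertex when fewer than $k-b$ of its neighbors remain candidates for retention. On one benchmark network with $k=20$ and $b=5$, this rule turns an instance unsolved after an hour into one solved in about 13 seconds. Yet it removes only 0.14% to 16.13% of the variables in their experiments, and they list new fixings as future work.

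No vertex of degree at least $k$ can be discarded once $b\ge k$. One might therefore expect fixing to be delicate when $b$ is close to $k$ and easier when $b$ is much smaller. A modest goal would be a procedure that, at a small budget $b$, fixes *at least one* variable whenever *all* of them could be fixed even at budget $k-1$. We show that this goal is out of reach for $b\le k^\varepsilon$ unless P = NP.

### Our Contributions

Section 2 reviews earlier work, and Section 3 gives definitions. Section 4 records cases in which all fixable variables can be found, including graphs of maximum degree $k$. Section 5 proves that the minimum satisfying assignment of a monotone circuit with $\nu$ inputs is NP-hard to approximate within $\nu^{1-\varepsilon}$. Section 6 converts circuits into graphs of maximum degree $k+1$ whose gates cannot be bypassed by anchoring. Section 7 proves the hardness of fixing, with $k$ part of the input. It also shows that, for every fixed $k\ge3$, the maximization problem remains inapproximable when the budget is raised to any constant power. Section 8 concludes the paper.

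## 2. Literature Review

Bhawalkar et al. (2015) introduced the anchored $k$-core problem. They solved it for $k=2$ and proved that it is NP-hard to approximate within $n^{1-\varepsilon}$ for $k\ge3$. Their reduction from set cover also tolerates an increase of the budget by a factor $o(\log n)$. Chitnis et al. (2013) proved NP-hardness on planar graphs of maximum degree $k+2$. Kroger et al. (2024) studied the associated polytope and proposed fixing procedures. The simulation of monotone circuits by $k$-cores goes back to Anderson and Mayr (1984).

The minimum monotone satisfying assignment problem was studied by Alekhnovich et al. (2001). For instances of size $s$, Dinur and Safra (2004) proved NP-hardness within $2^{(\log s)^{1-o(1)}}$. The strongest earlier NP-hardness factor that we know of is $s^{1/(\log\log s)^{O(1)}}$, which uses the PCP of Dinur et al. (2015); see Hirahara (2022). These results hold even for formulas, whereas ours needs circuits. Their factors are subpolynomial and do not separate $k^\varepsilon$ from $k$.

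Charikar et al. (2016) obtained polynomial factors under a planted dense subgraph conjecture. Umans (1999) obtained polynomial factors for circuits that accept a monotone set but may contain negations, which our graph construction cannot simulate. Marx (2013) used hashing to exclude every fixed-parameter approximation ratio for monotone circuits, under assumptions from parameterized complexity.

Our circuit combines three known tools. The first is the list recovery of folded Reed–Solomon codes (Guruswami and Rudra 2008, Guruswami et al. 2009), which builds on Parvaresh and Vardy (2005). The second is the fingerprinting of Karp and Rabin (1987). The third is the extension of a short list of prefixes one bit at a time, as in Goldreich and Levin (1989). Creating such gaps with codes and hashing follows Umans and Marx. The new step is to carry out the list recovery with a *monotone* circuit of polynomial size.

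## 3. Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices. Its $k$-core is the largest vertex set that induces minimum degree at least $k$. Following Kroger et al. (2024), let $R'$ be the set of vertices of degree at least $k$ outside the $k$-core. Their reduced IP model has a binary variable $x_v$ for each $v\in R'$, which indicates that $v$ is retained.

**Definition 1** (Anchored $k$-Core; Bhawalkar et al. 2015). An *anchored $k$-core* is a pair $(C,A)$ of disjoint vertex sets such that each vertex of $C$ has at least $k$ neighbors in $C\cup A$. Vertices of $C$ are *retained*, vertices of $A$ are *anchors*, and vertices of $C\cup A$ are *present*. We write $\operatorname{opt}(G,k,b)$ for the maximum of $|C|$ subject to $|A|\le b$.

**Definition 2** (Fixable Vertex). A vertex is *fixable at budget $b$* if no anchored $k$-core with at most $b$ anchors retains it. A *fixing procedure* receives $(G,k,b)$ and returns a subset of $R'$ whose members are fixable at budget $b$.

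Thus, $v\in R'$ is fixable exactly when $x_v\le0$ is valid for the integer hull. We often use the following fact, which underlies Proposition 8 of Kroger et al. (2024).

**Remark 1.** If a retained vertex has degree exactly $k$, then all of its neighbors are present.

**Definition 3** (Monotone Circuit). A *monotone circuit* is an acyclic network of input, AND, and OR gates with a designated output gate. An OR gate has one or two predecessors. An AND gate has at most two, and it is true if it has none. An assignment is identified with its set $Y$ of true inputs. The set $Y$ *satisfies* the circuit if it makes the output true.

Clauses of a 3-CNF formula are assumed to be nonempty and distinct. The exponential time hypothesis (ETH; Impagliazzo and Paturi 2001) implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

## 4. Tractable Cases

We begin with three observations that delimit any hardness result.

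**Remark 2.** No vertex of $R'$ is fixable at budget $k$, because we may anchor $k$ of its neighbors.

**Remark 3.** All fixable vertices can be found in time $n^{b+O(1)}$. For each anchor set, repeatedly delete nonanchors of degree less than $k$ and record the surviving nonanchors.

For a vertex $v$ of degree $k$, consider paths that start at $v$, end at a vertex of degree less than $k$, and otherwise use only vertices of degree exactly $k$. Let $\mu(v)$ be the largest number of such paths that pairwise share only $v$. It can be computed with one maximum flow.

**Proposition 1.** *A vertex $v$ of degree $k$ is fixable at budget $b$ if $\mu(v)>b$. If $G$ has maximum degree $k$, then the converse also holds.*

**Proof of Proposition 1.** Suppose that $v$ is retained. The last vertex of each of the $\mu(v)$ paths is not retained. By Remark 1, the first vertex of the path that is not retained is an anchor. These anchors are distinct, so at least $\mu(v)$ anchors are used.

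Now let $G$ have maximum degree $k$. By Menger's theorem, some set $A\subseteq V\setminus\{v\}$ of size $\mu(v)$ meets every path from $v$ to a vertex of degree less than $k$. Let $C$ be the component of $v$ in $G-A$. Every vertex of $C$ has degree $k$ and has all of its neighbors in $C\cup A$. Hence, $\mu(v)$ anchors retain $v$. □

## 5. A Polynomial Gap for Monotone Circuits

Call a 3-CNF formula *padded* if it has at least one clause, its number $N$ of variables is even, and its first $N/2$ variables occur in no clause. A formula can be padded by doubling its number of variables.

Fix a padded formula $\varphi$ and integers $t\ge1$ and $h\ge2$. Choose a prime $q$ with $thN<q\le2thN$ and a generator $\gamma$ of $\mathbb F_q^*$. For a string $u\in\{0,1\}^j$ with $0\le j\le N$ and for $\alpha\in\mathbb F_q$, define

$$
f_u(X)=\sum_{i=1}^{j}u_iX^{i-1},\qquad
\sigma_\alpha(u)=\bigl(f_u(\alpha),f_u(\gamma\alpha),\ldots,f_u(\gamma^{t-1}\alpha)\bigr)\in\mathbb F_q^t .
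$$

The next proposition is a known list-recovery argument (Guruswami and Rudra 2008, Guruswami et al. 2009). We include its proof for completeness.

**Proposition 2.** *Let $Y\subseteq\mathbb F_q^t$ with $|Y|<h^t$, and let $1\le j\le N$. Fewer than $q^t$ strings $u\in\{0,1\}^j$ satisfy $\sigma_\alpha(u)\in Y$ for all $\alpha\in\mathbb F_q$.*

**Proof of Proposition 2.** There are $h^t$ monomials in $t$ variables with all exponents less than $h$. Hence, some nonzero linear combination $Q(Z_1,\ldots,Z_t)$ of them vanishes on $Y$. For a string $u$ as in the statement, the polynomial

$$
Q\bigl(f_u(X),f_u(\gamma X),\ldots,f_u(\gamma^{t-1}X)\bigr)
$$

vanishes on $\mathbb F_q$ and has degree less than $thN<q$. It is therefore the zero polynomial.

Let $\xi$ be a root of $X^{q-1}-\gamma$ in an extension field. Then $\xi^{q^i}=\gamma^i\xi$ for all $i\ge0$. Thus, $\xi$ has degree $q-1$ over $\mathbb F_q$, and $f_u(\gamma^i\xi)=f_u(\xi)^{q^i}$. It follows that $f_u(\xi)$ is a root of

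$$
Q\bigl(Z,Z^q,\ldots,Z^{q^{t-1}}\bigr).
$$

Because $h\le q$, distinct monomials of $Q$ give distinct powers of $Z$. This polynomial is therefore nonzero, and its degree is less than $q^t$. Finally, distinct strings of length $j$ give distinct values $f_u(\xi)$, because $\deg f_u<q-1$. □

Our circuit will have one input for each element of $\mathbb F_q^t$. By Proposition 2, a small set of true inputs supports few strings of each length. The circuit cannot afford a gate for every string, so it refers to strings by their residues modulo a prime. A poor prime may confuse two strings and cause a false acceptance, but it never causes a false rejection. We can therefore take the conjunction over many primes, and one good prime suffices.

**Theorem 1.** *Let $\varphi$ be a padded formula on $N$ variables. Let $t\ge1$ and $h\ge2$ be integers with*

$$
(2thN)^{8t}\le2^{N/2}, \tag{1}
$$

*and put $b_0=2thN^2$. In time $(thN)^{O(t)}$, one can construct a monotone circuit $\Gamma$ with $q^t$ inputs that is not satisfied by the empty set and has the following properties.*

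i. *If $\varphi$ is satisfiable, then each gate of $\Gamma$, including the output, is made true by some set of at most $b_0$ inputs.*

ii. *If $\varphi$ is unsatisfiable, then no set of fewer than $h^t$ inputs satisfies $\Gamma$.*

**Proof of Theorem 1.** *Construction.* Let $\mathcal P$ consist of the first $q^{4t}$ primes. The $m$th prime is at most $m^2$ for $m\ge2$, so Inequality (1) gives $p\le q^{8t}\le2^{N/2}$ for all $p\in\mathcal P$. The *fingerprint* of $u\in\{0,1\}^j$ is

$$
\rho_p(u)=\sum_{i=1}^{j}u_i2^{i-1}\bmod p .
$$

We regard $u$ as an assignment to the first $j$ variables. For a clause $D$, let $\sigma_D(u)=1$ if $u$ makes some literal of $D$ true, and let $\sigma_D(u)=0$ otherwise. Let $I$ be the disjoint union of $\mathbb F_q$ and the set of clauses, so that $\sigma_i$ is defined for every $i\in I$.

Fix $p\in\mathcal P$ and $i\in I$. An *$i$-state at level $j$* is a pair $(\rho_p(u),\sigma_i(u))$ with $u\in\{0,1\}^j$. When a bit is appended to $u$, the new state depends only on the level, the old state, and the bit. We write $(c',s')\to(c,s)$ if some bit takes state $(c',s')$ at level $j-1$ to state $(c,s)$ at level $j$. There are at most $pq^t$ states per level, and all states and transitions can be listed level by level.

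For each $s\in\mathbb F_q^t$, create an input $\mathrm{In}(s)$. Create a gate $\mathrm{Track}_p(j,i,c,s)$ for every $i$-state $(c,s)$ at every level $j\le N$. Create a gate $\mathrm{Keep}_p(j,c)$ for every fingerprint $c$ that occurs at a level $j\le N-1$. The gates at level zero are constantly true. For $j\ge1$, define

$$
\mathrm{Track}_p(j,i,c,s)=\bigvee_{(c',s')\to(c,s)}\bigl[\mathrm{Keep}_p(j-1,c')\wedge\mathrm{Track}_p(j-1,i,c',s')\bigr], \tag{2a}
$$

$$
\mathrm{Keep}_p(j,c)=\bigwedge_{\alpha\in\mathbb F_q}\ \bigvee_{s}\bigl[\mathrm{Track}_p(j,\alpha,c,s)\wedge\mathrm{In}(s)\bigr]. \tag{2b}
$$

The disjunction in (2b) is over all $s$ for which $(c,s)$ is an $\alpha$-state at level $j$. The output is

$$
\bigwedge_{p\in\mathcal P}\ \bigvee_{c=0}^{p-1}\ \bigwedge_{D}\mathrm{Track}_p(N,D,c,1). \tag{2c}
$$

Because $p\le2^{N/2}$, changing the first $N/2$ bits of a full assignment can give it any fingerprint without affecting any clause. In particular, all gates named in (2c) exist.

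Every disjunction in (2a)–(2c) is nonempty. We replace the large conjunctions and disjunctions by binary trees. There are $O(N^3)$ clauses, so the size and the construction time are $q^{O(t)}$.

*Property (i).* For $w\in\{0,1\}^N$, let $w_{\le j}$ be its prefix of length $j$, and put

$$
Y(w)=\{\sigma_\alpha(w_{\le j}) : \alpha\in\mathbb F_q,\ 1\le j\le N\}.
$$

Then $|Y(w)|\le Nq\le b_0$. By induction on $j$, the set $Y(w)$ makes the gates

$$
\mathrm{Track}_p\bigl(j,i,\rho_p(w_{\le j}),\sigma_i(w_{\le j})\bigr)
\quad\text{and}\quad
\mathrm{Keep}_p\bigl(j,\rho_p(w_{\le j})\bigr)
$$

true for all $p$ and $i$ and at all levels where they exist. Every state comes from a prefix of some $w$. Hence, every Track gate, every Keep gate, and every bracketed conjunction in (2a) and (2b) is true under some $Y(w)$.

Suppose that $\varphi$ is satisfiable. For each $p$ and $c$, some satisfying assignment $w$ has fingerprint $c$, and $Y(w)$ makes the corresponding innermost conjunction of (2c) true. Moreover, $Y(w)$ makes the output true for every satisfying assignment $w$.

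The remaining gates are easily handled. A gate in an AND tree is true whenever the root is true. A gate in an OR tree is true whenever one of the terms below it is true. An input is made true by a singleton. This proves (i).

*Property (ii).* Let $Y\subseteq\mathbb F_q^t$ satisfy $\Gamma$, with $|Y|<h^t$. Let $U_0$ consist of the empty string. For $1\le j\le N$, put

$$
U_j=\{u\in\{0,1\}^j:\sigma_\alpha(u)\in Y\text{ for all }\alpha\in\mathbb F_q\},
\qquad W_j=U_{j-1}\times\{0,1\}.
$$

By Proposition 2, $|W_j|\le2q^t$. Two distinct strings of $W_j$ represent integers whose difference is nonzero and less than $2^N$ in absolute value. Their fingerprints therefore agree for at most $N$ primes. Thus, the number of primes for which $\rho_p$ fails to be injective on some $W_j$ is at most

$$
N\cdot\binom{2q^t}{2}\cdot N<2N^2q^{2t}\le q^{4t}.
$$

Here, the last inequality holds because $q>2N$. Fix $p\in\mathcal P$ such that $\rho_p$ is injective on each $W_j$.

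We claim that the following statements hold under $Y$ for $1\le j\le N$.

(a) If $\mathrm{Track}_p(j,i,c,s)$ is true, then some $u\in W_j$ has $\rho_p(u)=c$ and $\sigma_i(u)=s$.

(b) If $j<N$, $u\in W_j$, and $\mathrm{Keep}_p(j,\rho_p(u))$ is true, then $u\in U_j$.

Statement (a) holds for $j=1$ because $W_1=\{0,1\}$.

Assume (a) at level $j$, and let $u$ be as in (b). Fix $\alpha\in\mathbb F_q$. By (2b), the gate $\mathrm{Track}_p(j,\alpha,\rho_p(u),s)$ is true for some $s\in Y$. By (a), some $u'\in W_j$ has the same fingerprint as $u$ and has $\sigma_\alpha(u')=s$. Injectivity gives $u'=u$, so $\sigma_\alpha(u)\in Y$. As $\alpha$ was arbitrary, (b) holds at level $j$.

Now assume (a) and (b) at a level $j<N$, and let $\mathrm{Track}_p(j+1,i,c,s)$ be true. Take a true term of (2a), with predecessor state $(c',s')$. By (a), this is the state of some $u\in W_j$, and (b) gives $u\in U_j$. Appending the bit of the transition gives a string of $W_{j+1}$ with state $(c,s)$. This proves the claim.

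Because the output is true, there is a residue $c$ such that $\mathrm{Track}_p(N,D,c,1)$ is true for every clause $D$. By (a), each clause is satisfied by a string of $W_N$ with fingerprint $c$. There is only one such string, so it satisfies $\varphi$. This proves (ii).

The same argument shows that the empty set never satisfies $\Gamma$, because $Y=\emptyset$ gives $W_N=\emptyset$. □

**Corollary 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the minimum size of a satisfying set of a monotone circuit with $\nu$ inputs within $\nu^{1-\varepsilon}$. This holds for circuits of size $\nu^{O(1)}$.*

**Proof of Corollary 1.** Let $t$ be constant and let $h=N^t$. Inequality (1) holds for large $N$. We have $\nu=O(N^{t^2+t})$, and the gap is $h^t/b_0=\Omega(N^{t^2-t-2})$. The ratio of the two exponents tends to one as $t$ grows. □

## 6. From Circuits to Networks

In a direct simulation of a circuit, one anchor could switch on the output. We therefore represent each gate by a highly connected block and each wire by many parallel links. Let $B$ be the budget that the construction must withstand. We treat two settings.

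- **Type I:** $k\ge6$ is even and $B=k-1$.
- **Type II:** $k=3$ and $B\ge1$ is arbitrary.

### 6.1. Blocks

Given an even number $\pi\ge0$ and an integer $\Lambda\ge1$, we build a *block* with at least $\Lambda$ vertices. Exactly $\pi$ of them, the *ports*, have degree $k-1$ in the block. The others have degree $k$. Let $Z(\ell,r)$ be the graph on $\mathbb Z_\ell$ in which distinct vertices at cyclic distance at most $r$ are adjacent (Harary 1962).

For Type I, take $r=k/2$ and $\ell=2k(\pi+\Lambda)$. Delete from $Z(\ell,r)$ the edges $\{2ki,2ki+1\}$ for $0\le i<\pi/2$. The ends of a deleted edge form a *port pair*. The *collar* of a port pair $\{v,v+1\}$ is its set of $k-2$ common neighbors,

$$
\{v-r+1,\ldots,v-1\}\cup\{v+2,\ldots,v+r\}.
$$

Collars are pairwise disjoint and contain no ports. Given an anchor set, call a port pair *sealed* if its whole collar is anchored. The *body* of the block consists of all nonanchors that do not belong to a sealed pair.

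For Type II, take $r=B+1$ and $\ell=2r+\pi+\Lambda$. Replace each vertex of $Z(\ell,r)$ by a cycle of length $2r$ whose vertices inherit one incident edge each. In $\pi$ of these cycles, subdivide one edge to create a port. Given an anchor set, the *body* is the union of those cycles that contain no anchor.

**Proposition 3.** *If a block contains $a\le B$ anchors, then its body is nonempty, induces a connected subgraph, and contains all but at most $a$ ports.*

**Proof of Proposition 3.** Consider Type I. At most one pair is sealed, because $2(k-2)>k-1$. The body is nonempty because $\ell\ge2k$. List its vertices in cyclic order, and call the gap between two consecutive ones *long* if it omits at least $r$ vertices.

If no pair is sealed, then at most $2r-1$ vertices are omitted. If a pair is sealed, then the pair and its collar form an interval, and at most one other vertex is omitted. In both cases, at most one gap is long. The ends of every other gap are adjacent unless they form an unsealed port pair. In that case, they have a common neighbor in the body. Hence, the body is connected.

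Without a sealed pair, only anchored ports are omitted. With one, at most three ports are omitted, and $3\le k-2\le a$.

For Type II, at most $a<r$ of the $\ell$ cycles are omitted. Consecutive remaining cycles are therefore joined by an edge. Each omitted cycle has at most one port. □

### 6.2. The Network

Let $\Gamma$ be a monotone circuit with output $o$. A *rule* $(g;g_1,g_2)$ says that gate $g$ requires $g_1$ or $g_2$, where $g_1=g_2$ is allowed. We use the following rules.

i. An OR gate $g$ with predecessors $g_1,g_2$, possibly equal, has the rule $(g;g_1,g_2)$.

ii. An AND gate $g$ has the rule $(g;g',g')$ for each predecessor $g'$.

iii. Every gate $g\ne o$, including every input, has the rule $(g;o,o)$.

A set $S$ of gates is *closed* if, for each rule $(g;g_1,g_2)$ with $g\in S$, it contains $g_1$ or $g_2$.

**Remark 4.** If $Y$ satisfies $\Gamma$, then the gates made true by $Y$ form a closed set. Conversely, the inputs in a nonempty closed set $S$ satisfy $\Gamma$. Indeed, they make every gate of $S$ true by induction along the circuit, and $o\in S$ by (iii).

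The graph $G(\Gamma,k,B,\Lambda)$ has one block for each gate. For each rule $(g;g_1,g_2)$, it has $2B$ disjoint *links*. A link is a path $z_1zz_2$ on three new vertices, attached as follows:

- $z$ is joined to $k-1$ ports of the block of $g$;
- $z_1$ is joined to $k$ ports of the block of $g_1$;
- $z_2$ is joined to $k$ ports of the block of $g_2$.

For each input gate, we also attach two new leaves, called *handles*, to ports of its block.

Every attachment uses a new port, and each block is built with exactly the number of ports that it needs. This number is even. The output block has size parameter $\Lambda$, and all other blocks have size parameter one.

Block vertices now have degree $k$, link vertices have degree $k+1$, and handles have degree one. The construction takes time polynomial in $|\Gamma|$, $k$, $B$, and $\Lambda$. The number $n_0$ of vertices outside the output block does not depend on $\Lambda$.

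The *cluster* of a gate consists of its block and all vertices attached to its ports. The clusters partition the vertex set.

**Proposition 4.** *Suppose that $Y$ satisfies $\Gamma$. Then $2|Y|$ anchors suffice to retain all nonhandle vertices in the clusters of the gates made true by $Y$.*

**Proof of Proposition 4.** Anchor the handles of the inputs in $Y$, and retain the stated vertices. Each retained block vertex has all $k$ of its neighbors present. Each retained end of a link has $k$ retained ports as neighbors. Each retained middle vertex has $k-1$ retained ports as neighbors. By Remark 4, at least one end of its link is also retained. □

**Proposition 5.** *Let $(C,A)$ be an anchored $k$-core of $G(\Gamma,k,B,\Lambda)$ with $|A|\le B$. Suppose that no set of at most $|A|$ inputs satisfies $\Gamma$. Then $C=\emptyset$ for Type I, and $|C|\le(2B+4)|A|$ for Type II.*

**Proof of Proposition 5.** A body is connected, contains no anchor, and consists of vertices of degree $k$. By Remark 1, either all of it is retained or none of it is present. Call a gate *active* in the first case.

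We first show that the active gates form a closed set. Call a link *intact* if its three vertices are not anchors and all ports attached to it lie in bodies. Each port is attached to at most one link. By Proposition 3, at most $|A|\le B$ links are not intact. Hence, every rule has an intact link.

Let $(g;g_1,g_2)$ be a rule with $g$ active, and take an intact link $z_1zz_2$ for it. By Remark 1, the vertex $z$ is present and hence retained. It is adjacent to only $k-1$ ports, so some $z_i$ is present and hence retained. At least one port adjacent to $z_i$ is then present. This port lies in the body of $g_i$, so $g_i$ is active.

Next, the cluster of every active input contains an anchor. Indeed, if its block has no anchor, then all of its ports are retained. Its handles are then present, and they must be anchors because they have degree one. Thus, at most $|A|$ inputs are active. By Remark 4 and the assumption, no gate is active.

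Consequently, every present block vertex lies outside the bodies. Moreover, a retained link vertex is adjacent to at least $k-2$ present ports, and different link vertices are adjacent to different ports. Handles are never retained.

For Type II, at most $(2B+3)|A|$ block vertices and at most $|A|$ ports lie outside the bodies. Hence, at most $|A|$ link vertices are retained, and the bound follows.

For Type I, the whole graph has at most one sealed pair. We distinguish two cases.

- *There is a sealed pair.* Its collar uses $k-2$ anchors, none of them a port, so at most three ports are present. Because $3<k-2$, no link vertex is retained. Thus, $C$ is contained in the sealed pair, whose vertices are nonadjacent.
- *There is no sealed pair.* No block vertex is retained, and each retained link vertex needs $k-2$ anchored ports of its own. Because $2(k-2)>k-1$, we have $|C|\le1$.

In both cases, $C$ is an independent set. A vertex of $C$ would therefore need $k$ anchored neighbors. As $|A|\le k-1$, we conclude that $C=\emptyset$. □

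## 7. Limits of Fixing and of Larger Budgets

### 7.1. Budgets Below k

We can now prove the main result.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider instances $(G,k,b)$, with $k$ part of the input, in which $b\le k^\varepsilon$ and $G$ has maximum degree $k+1$ and an empty $k$-core. It is NP-hard to distinguish the following cases.*

i. *No vertex of $R'$ is fixable at budget $b$, and $\operatorname{opt}(G,k,b)\ge n-n^\varepsilon$.*

ii. *Every vertex is fixable at budget $k-1$; that is, $\operatorname{opt}(G,k,k-1)=0$.*

*Under ETH, no polynomial-time algorithm distinguishes these cases even when $b\le(\log_2k)^4$.*

**Proof of Theorem 2.** Let $\varphi$ be a padded formula with $N$ sufficiently large. Apply Theorem 1 with $t=\lceil4/\varepsilon\rceil$ and $h=N$. Put

$$
k=h^t,\qquad B=k-1,\qquad b=4b_0 .
$$

Then $k$ is even, and $b=8tN^3\le N^4\le k^\varepsilon$. Build the Type I graph $G=G(\Gamma,k,B,\Lambda)$ with $\Lambda=n_0^{\lceil1/\varepsilon\rceil}$, so that $n_0\le n^\varepsilon$. This takes time polynomial in $N$.

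The empty set does not satisfy $\Gamma$. Proposition 5 with $A=\emptyset$ therefore shows that the $k$-core is empty. Thus, $R'$ is the set of nonhandle vertices.

Suppose that $\varphi$ is satisfiable. Let $v\in R'$ belong to the cluster of gate $g$. By Theorem 1(i), there are two sets of at most $b_0$ inputs that make $g$ and the output true, respectively. Their union makes both true. By Proposition 4, at most $4b_0=b$ anchors retain $v$ and the entire output block. This gives case (i).

Suppose that $\varphi$ is unsatisfiable. By Theorem 1(ii), no set of at most $k-1$ inputs satisfies $\Gamma$. Proposition 5 gives case (ii).

For the last assertion, use $h=2$ and $t=\lceil N^{3/4}\rceil$ instead. For large $N$, Inequality (1) holds, and

$$
b=16tN^2\le t^4=(\log_2k)^4\le k^\varepsilon .
$$

The construction takes time $2^{O(N^{3/4}\log N)}$. A polynomial-time algorithm for the resulting instances would solve 3-SAT in time $2^{o(N)}$. □

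**Corollary 2.** *Fix $\varepsilon\in(0,1)$, and suppose that $\mathrm P\ne\mathrm{NP}$. For every polynomial-time fixing procedure, there are infinitely many instances with $b\le k^\varepsilon$ and $|R'|\ge n-n^\varepsilon$ on which the procedure fixes nothing, although all of $R'$ is fixable even at budget $k-1$.*

*If the procedure may fix any set of $x$ variables to zero as long as one optimal solution survives, then the same holds with "nothing" replaced by "at most $n^\varepsilon$ variables."*

**Proof of Corollary 2.** In the graphs constructed above, $R'$ contains the output block, so $|R'|\ge n-n^\varepsilon$. In case (i), a fixing procedure must return the empty set. If it returned a nonempty set on all but finitely many constructed instances of case (ii), it would decide 3-SAT. For the second assertion, a procedure that preserves an optimal solution can fix at most $n^\varepsilon$ of the $x$ variables to zero in case (i). The same argument applies. □

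**Remark 5** (Sharpness). The three parameters in the NP-hardness statement of Theorem 2 are best possible in the following senses.

- The budget $k-1$ cannot be replaced by $k$, by Remark 2.
- The maximum degree $k+1$ cannot be replaced by $k$ unless P = NP, by Proposition 1.
- The bound $b\le k^\varepsilon$ cannot be replaced by $b\le k^{o(1)}$ unless ETH fails. In that range, Remark 3 gives an algorithm with running time $2^{n^{o(1)}}$.

### 7.2. Fixed k

For fixed $k$, Remark 3 settles the range $b<k$ in polynomial time. The gap of Theorem 1 then appears at larger budgets. It strengthens the sublogarithmic budget factor of Bhawalkar et al. (2015) to an arbitrary power of $b$.

**Theorem 3.** *Fix integers $k\ge3$ and $d\ge2$ and a number $\varepsilon\in(0,1)$. Given a budget $b$ and a graph $G$ with maximum degree $k+1$ and an empty $k$-core, it is NP-hard to distinguish*

$$
\operatorname{opt}(G,k,b)\ge n-n^\varepsilon
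\qquad\text{from}\qquad
\operatorname{opt}(G,k,b^d)\le n^\varepsilon .
$$

*This holds on instances with $b\ge n^\delta$, where $\delta>0$ depends only on $k$, $d$, and $\varepsilon$. In particular, the gap survives multiplication of the budget by $n^\delta$.*

**Proof of Theorem 3.** Apply Theorem 1 with $h=N$ and $t=4d+1$. Put $B=N^t-1$ and $b=2(k-2)b_0$. For large $N$, we have $N\le b\le N^4$, and hence $b^d\le B$. Build the Type II graph $H=G(\Gamma,3,B,\Lambda)$ with

$$
\Lambda=\bigl(kn_0+(2B+4)B\bigr)^{\lceil1/\varepsilon\rceil}.
$$

Form $G$ from $k-2$ copies of $H$ by joining the copies of each vertex into a clique. Every degree increases by $k-3$, so the maximum degree is $k+1$. The construction is polynomial in $N$. Because $b\ge N$, this also gives $b\ge n^\delta$.

Suppose that $\varphi$ is satisfiable. Take a satisfying set of at most $b_0$ inputs, and use the solution from Proposition 4 in every copy. Each retained vertex has at least three present neighbors in its own copy and $k-3$ in the others. At most $b$ anchors are used, and all but at most $(k-2)n_0\le n^\varepsilon$ vertices are retained.

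Conversely, an anchored $k$-core $(C,A)$ of $G$ restricts to an anchored 3-core in each copy, because each vertex has only $k-3$ neighbors outside its copy. If $\varphi$ is unsatisfiable and $|A|\le B$, then Proposition 5 applies in every copy. Summing its bounds gives

$$
|C|\le(2B+4)|A|\le(2B+4)B\le n^\varepsilon .
$$

For $A=\emptyset$, Proposition 5 applies whether or not $\varphi$ is satisfiable. Hence, the $k$-core of $G$ is empty. □

## 8. Conclusion and Future Work

We studied how far the fixing procedure of Kroger et al. (2024) can be improved in the worst case. All fixable variables can be found in polynomial time when the budget is constant or the maximum degree is $k$. At maximum degree $k+1$, with $k$ part of the input and $b\le k^\varepsilon$, no polynomial-time procedure can guarantee a single fixing unless P = NP. This holds even when every retention variable could be fixed at budget $k-1$. For fixed $k\ge3$, raising the budget to a constant power does not make the maximization problem approximable.

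Our graphs are large and artificial, so the results do not predict how fixing rules perform on real networks. It would be useful to test the flow rule of Proposition 1 on benchmark instances. Two theoretical questions also remain. We did not optimize the exponent $\delta$ in Theorem 3, and its best value is unknown to us. Our circuits also have depth at least linear in $N$, and we do not know whether the gap of Corollary 1 holds for monotone formulas.
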